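# The Measurement Cost of Gaussian Distillation: A Square-Root Law and the Price of Dynamic Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive distilled sensing (CDS) estimates an $s$-sparse vector in $\mathbb R^n$ from $O(s\log n)$ Gaussian measurements, masking and rescaling the columns over $k$ adaptive steps. We ask how many measurements this way of sensing needs to reach squared error $O(s\sigma^2)$ under the same energy budget, when the column gains and the estimator are arbitrary and computation is free. Suppose that $\log^3 n\le s\le\sqrt n$, that $\log\log n\le k\le(\log n)^{1/8}$, and that the entries have magnitude at most $D\sigma$. If $D$ lies between a large constant and $(\log n)^{k/80}$, the answer is $\Theta(s\sqrt{(\log n)/k})$. If $k=(\log n)^{o(1)}$ and $D=(\log n)^{\alpha k/2}$ for a fixed $\alpha>0$, the answer is $s(\log n)^{\min\{1,\max\{1/2,\alpha\}\}+o(1)}$. Thus CDS can be improved substantially at moderate dynamic range, but no refinement rule can preserve that improvement at large dynamic range. The lower bounds apply to Gaussian matrices with adaptive column gains, not to arbitrary adaptive designs.**

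## I. Introduction

An unknown vector $x\in\mathbb R^n$, whose support $\mathcal S$ has at most $s$ elements, is measured as

$$y=Ax+w,\qquad \mathbb E\|A\|_F^2\le n, \tag{1}$$

where $A$ has $m$ rows and $w\sim\mathcal N(0,\sigma^2I)$. We write $L=\log n$ throughout. With a non-adaptive Gaussian matrix, $O(sL)$ measurements give squared error $O(s\sigma^2L)$ [2]. For sparse least squares, this follows from a standard fact that we will also need with fewer rows.

**Lemma 1** (Sparse fitting)**.** *Fix $q\in\mathbb R^n$ and let $y=Gq+w$, where the $M\times n$ matrix $G$ and the vector $w$ have i.i.d. $\mathcal N(0,1)$ entries. If $M\ge 2t+8$, then with probability at least $1-e^{-M}$, every $t$-sparse $z$ satisfies*

$$\|q-z\|\le 50\,e^{2tL/M}\,\|y-Gz\|/\sqrt M .$$

The CDS procedure of Haupt, Baraniuk, Castro and Nowak [1] uses $\Theta(\log\log n)$ adaptive steps and $O(sL)$ Gaussian measurements. When the nonzero entries have comparable sizes, it attains error $O(s\sigma^2\log\log\log n)$, and $O(s\sigma^2)$ if they are not too weak. No adaptive design has worst-case mean squared error of smaller order than $s\sigma^2$ [3]. What remains to be improved is therefore mainly the number of measurements and the sensitivity to dynamic range. The latter is attributed in [1] to the use of back-projection, and the Dantzig selector and LASSO are suggested as replacements.

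Later work changed the design of the measurements. The procedures of [4], [5] recover supports at low signal-to-noise ratio (SNR) with $O(sL)$ measurements, while the general adaptive lower bound of [6] is essentially of order $s$. In a related model, where the noise is part of the signal, structured designs need only $O(s\log\log(n/s))$ measurements [7]. There, $\Omega(s\log^{1/k}(n/s))$ are known to be necessary for a constant number $k$ of steps and small $s$ [8]. For one non-adaptive Gaussian matrix and binary signals, a sharp all-or-nothing threshold is proved in [9]. These results do not determine what adaptivity can accomplish with the ensemble of [1].

We answer that question with lower bounds that hold for every choice of gains and every estimator, and with a procedure that meets them. For the sparsity and number of steps used in [1], the optimal count at moderate dynamic range is

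$$\Theta\Big(s\sqrt{\log n/\log\log n}\Big).$$

At large dynamic range it is $s\log n$, up to a power of $\log\log n$.

Our lower bounds use the overlap calculation of [9] as one ingredient. Our procedure combines the screening of [1] with the increasing reliability schedule of [5], and with the exponential power allocation and successive decoding of sparse superposition codes [10].

Section II defines the class of procedures and gives the new one. Section III states the results, and Section IV discusses their scope. All proofs are in the Appendix.

## II. Gain Procedures and Layered Distillation

A *$k$-step gain procedure* operates as follows. At step $j$, using the entire past and any private randomness, it chooses a number of rows $m_j\ge0$ and gains $d^{(j)}\in[0,\infty)^n$. It then receives a fresh $m_j\times n$ matrix $G^{(j)}$ with i.i.d. $\mathcal N(0,1)$ entries, together with

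$$y^{(j)}=A^{(j)}x+w^{(j)},\qquad A^{(j)}=G^{(j)}\operatorname{diag}(d^{(j)}).$$

We require that $\sum_jm_j\le m$ always. We also require $\mathbb E\sum_jm_j\|d^{(j)}\|^2\le n$, which is the budget in (1). The output $\widehat x$ is any function of the data.

CDS is the case in which $d^{(j)}$ is constant on the current index set and zero elsewhere. The class also allows any other refinement rule, unequal gains, a return to discarded locations, and the reuse of old measurements.

Algorithm 1 gives our procedure, normalized to $\sigma=1$. The symbol $\odot$ denotes the entrywise product, and $x_T$ is $x$ with the entries outside $T$ set to zero. Unspecified gains are zero, and $C_1,C_2$ are large absolute constants. The *screening* of a Gaussian matrix $G$ and observations $y$ is

$$\operatorname{Scr}_b(G,y)=\{\ell:\ |(G^Ty)_\ell|>2\sqrt b\,\|y\|\}.$$

We omit the arguments when they come from the current step.

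---

**Algorithm 1: Layered distillation.**

**Input:** $s$, $D$, and positive integers $J$, $B$.

**Initialize:** $I=\{1,\dots,n\}$, $\;b_0=2B+12\log L$, $\;b=\sqrt{BL}$, $\;\rho=2D^{2/J}$, $\;M_1=\lceil144sb_0\rho\rceil$, $\;g_0^2=1/(8JM_1)$.

**1. Sort.** For $j=1,\dots,J$:

- Take $M_1$ measurements $y$ with gain $g_0$ on $I$.
- Set $T_j=I\cap\operatorname{Scr}_{b_0}$ and $\widehat V_j=\|y\|^2/(M_1g_0^2)$, and remove $T_j$ from $I$.

**2. Distill.** For $i=0,\dots,\lceil\log_2b_0\rceil$:

- Take $M=\lceil C_12^iJb_0s\rceil$ measurements with squared gain $2^i/(24M)$ on $I$.
- Replace $I$ by $I\cap\operatorname{Scr}_{2^i}$.

**3. Peel.** Let $g_\ell^2$ equal $L^4/\widehat V_j$ on $T_j$, $1/s$ on $I$, and zero elsewhere. Let $d_\ell=2^{r_\ell}g_\ell$, with $r_\ell$ i.i.d. uniform on $\{1,\dots,B\}$. Take $M_2=\lceil C_2sL^{5/B}\sqrt{L/B}\,\rceil$ measurements with gains $d$, and store $(G,y)$. Starting from $F=\emptyset$ and $\widetilde x=0$, repeat $B$ times:

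- Set $T=\operatorname{Scr}_b\big(G,\,y-G(d\odot\widetilde x)\big)\setminus F$.
- Add $\operatorname{Resolve}(T)$ to $\widetilde x$, and add $T$ to $F$.

**4. Clean up.** Take $s$ measurements with gain $s^{-1/2}$ on $T'=(\bigcup_jT_j)\setminus F$. Let $x'$ be the $\lfloor s/L\rfloor$-sparse least-squares estimate of $x_{T'}$.

**Output:** $\widehat x=\widetilde x+x'$.

**Resolve$(T)$:** Put $t=\lceil s/B\rceil$, $M'=\lceil16tL/b\rceil$ and $g_*=e^{b/4}/\sqrt s$. For $i=1,\dots,B$:

- Take $M'$ measurements with gain $g_*$ on $T$. Let $H$ and $y'$ stack the unscaled Gaussian matrices and the observations of this call.
- If some $it$-sparse $z\in\mathbb R^n$ has $\|y'-g_*Hz\|\le2\sqrt{iM'}$, return one, chosen as a function of $(H,y')$.

If no such $z$ is found, return $0$.

---

Stage 1 sorts the large entries by magnitude, and Stage 2 isolates the significant small ones. Stage 3 roughly equalizes the magnitudes and then spreads them over $B$ layers. Once the upper layers are subtracted, the stored measurements reveal the next layer, so one matrix serves for $B$ screenings.

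## III. Main Results

All statements are for $n\to\infty$, under the standing assumptions

$$L^3\le s\le\sqrt n,\qquad 1\le k\le L^{1/8}.$$

We measure dynamic range from the noise floor, so that $D$ bounds $\|x\|_\infty/\sigma$. This corresponds to the product $\mathrm D\mu$ in [1].

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every $1\le\mu\le L$ and every $k$-step gain procedure with $m$ measurements.*

1) *If $m\le c\,s\sqrt{L/k}$, there is an $s$-sparse $x$, with all nonzero entries equal to $\sigma\mu$, for which $\|\widehat x-x\|^2\ge s\sigma^2\mu^2/16$ with probability $1-o(1)$.*

2) *If $D>\mu$ and*
$$m\le c\,s\,\frac{\min\{(D/\mu)^{2/(k+1)},\,L\}}{k^9\log L},$$
*there is an $s$-sparse $x$, with nonzero entries in $[\sigma\mu,\sigma D]$, for which $\|\widehat x-x\|^2\ge s\sigma^2\mu^2/(16k)$ with probability $1-o(1)$.*

**Theorem 2.** *Let $1\le J,B\le L^{1/8}$ and $1\le D^{2/J}\le L$. For every $s$-sparse $x$ with $\|x\|^2\le sD^2\sigma^2$, the following holds with probability $1-o(1)$, uniformly in $x$. Algorithm 1 uses at most $J+2B+\log_2b_0+4$ steps, energy $\sum_jm_j\|d^{(j)}\|^2\le n/2$, and*

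$$O\Big(sL^{5/B}\sqrt{L/B}+sJb_0D^{2/J}\Big)$$

*measurements, and its output satisfies $\|\widehat x-x\|^2=O(s\sigma^2)$. The implied constants are absolute.*

Halting before a budget would be exceeded makes these resource bounds hold always. Theorem 2 assumes nothing about signs or about the smallest nonzero magnitude.

Fix a sufficiently large constant $C_0$. Let $m^*(k,D)$ be the least $m$ for which some $k$-step gain procedure achieves $\|\widehat x-x\|^2\le C_0s\sigma^2$ with probability at least $1/2$, for every $s$-sparse $x$ with $\|x\|_\infty\le D\sigma$.

**Corollary 1.** *Suppose in addition that $k\ge\log L$.*

1) *If $\sqrt{17C_0}\le D\le L^{k/80}$, then $m^*(k,D)=\Theta\big(s\sqrt{L/k}\big)$.*

2) *If $k=L^{o(1)}$ and $D=L^{\alpha k/2}$ for a fixed $\alpha>0$, then*
$$m^*(k,D)=s\,L^{\min\{1,\max\{1/2,\alpha\}\}+o(1)}.$$

3) *If $L^k\le D\le\infty$, then $m^*(k,D)$ is $\Omega\big(sL/(k^9\log L)\big)$ and $O(sL)$.*

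The two laws have informal explanations. Shrinking the candidate set by a factor $e^b$ costs about $b$ measurements per entry, and reuse divides this cost by $k$. Locating an entry at the resulting SNR costs about $L/b$ more. Minimizing $b/k+L/b$ gives $\sqrt{L/k}$.

For the second law, large entries act as noise for smaller ones. One step uncovers squared magnitudes spanning a ratio of about $m/s$. Covering the whole range therefore requires $(m/s)^k\gtrsim D^2$, unless $m$ is large enough to decode without focusing.

## IV. Extensions and Conclusions

The corollary gives two answers to the suggestion in [1] that sensitivity to dynamic range comes from the estimator. With order $s\log n$ measurements, the sensitivity can indeed be removed. With $s(\log n)^{1-\varepsilon}$ measurements and $\Theta(\log\log n)$ steps, it is a property of the Gaussian ensemble, and no estimator removes it.

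Several questions remain open. Algorithm 1 needs $s$, $\sigma$ and $D$ as inputs and performs its sparse fits by exhaustive search, so it is not a practical method. Its constants have not been optimized. The bounds in part 3 of the corollary differ by a factor $k^9\log L$. Finally, the lower bounds do not cover designs whose rows have different variance profiles within one step, such as hashing or bisection.

## V. Appendix

We take $\sigma=1$ by scaling. We use Chernoff and Hoeffding bounds and the chi-squared tail bounds of [12].

### A. Lemmata

*Proof of Lemma 1:* By [11, Prop. 10.4], if $M-r\ge4$ and $0<\varepsilon\le1$, the least singular value of a standard Gaussian $M\times r$ matrix is below $\varepsilon(M-r+1)/(e\sqrt M)$ with probability at most $\varepsilon^{M-r+1}$. Now $y-Gz=[G,w]\,(q-z,1)$, and $(q-z,1)$ lies in one of at most $n^t$ fixed subspaces of dimension $r=t+1\le M/2$. Take $\varepsilon=e^{-2-2tL/M}$ and a union bound, and note that $2e^3<50$. ∎

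The next lemma is the core of the lower bounds, and needs some notation.

Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_s$ of $N=\lfloor n/s\rfloor\ge\sqrt n/2$ locations each. Let $X_i$ be independent and uniform on $\mathcal B_i$. Given amplitudes $a:\{1,\dots,n\}\to[1,L^{k+1}]$, define

$$x[R]=\sum_{i\in R}a(X_i)e_{X_i}\quad (R\subseteq\{1,\dots,s\}),$$

and let the signal be $x=x[\{1,\dots,s\}]$.

Consider a gain procedure with its private randomness fixed, with $m\le n$, and with energy always at most $nL$. Set $d^{(h)}=0$ whenever $m_h=0$. Put $P_h(\ell)=(a(\ell)d^{(h)}_\ell)^2$ and

$$v_h(R)=1+\sum_{i\in R}P_h(X_i),\qquad f_j(R)=\sum_{h\le j}m_h\log v_h(R),\qquad \gamma_j(\ell;\nu)=\sum_{h\le j}\frac{m_hP_h(\ell)}{\nu_h}.$$

Thus $\gamma_j(\ell;v(R))$ is the accumulated SNR at location $\ell$ when the entries indexed by $R$ are treated as noise. Note that $v_h(R)\le n^2$. Let $\mathcal V=\{1,1+1/n,\dots,n^3\}$, a grid of at most $n^4$ points.

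Call $R$ *opaque at step $j$* if

$$f_j(R)-f_j(R\setminus Z)\le|Z|L/4\quad\text{for all }Z\subseteq R.$$

The lemma says that entries which are weak relative to an opaque set cannot be located much better than by guessing.

**Lemma 2.** *Fix $a$, a set $K\subseteq\{1,\dots,s\}$, integers $0\le j\le k$ and $1\le u\le s$, and reals $1\le\theta\le L$ and $\delta,\omega>0$. Suppose that the first $j$ steps determine a list of at most $n^{4k}$ sets of locations. With probability at least $1-3/n$, the following holds for every listed $T$ and every $R\subseteq K$ that is opaque at step $j$. The number of $i\notin K$ satisfying*

$$X_i\in T,\qquad |T\cap\mathcal B_i|\le\omega N,\qquad \gamma_j(X_i;v(R))\le\delta \tag{2}$$

*is at most $u+s\omega\exp(\theta\delta+\Delta/u)$, where $\Delta=3|K|+s/\theta+11kL$.*

*Proof:* Let $\phi_\nu$ be the $\mathcal N(0,\nu I)$ density, and put

$$z_h(R)=y^{(h)}-A^{(h)}x[R^c]=A^{(h)}x[R]+w^{(h)}.$$

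Let $X'$ be an independent copy of $X$, with corresponding vectors $x'[R]$. Define

$$\Phi_\nu(R)=\prod_{h\le j}\phi_{\nu_h}(z_h(R)),\qquad p(R)=\mathbb E_{X'}\prod_{h\le j}\phi_1\big(z_h(R)-A^{(h)}x'[R]\big).$$

*Step 1: an opaque set resembles noise.* Fix $R\subseteq K$, condition on $X$ and $X'$, and let $Z=\{i\in R:X_i=X_i'\}$. Consider one row of step $h$, given the past. Let $z$ and $z'$ be its entries in $z_h(R)$ and $A^{(h)}x'[R]$.

Then $z\sim\mathcal N(0,v)$ with $v=v_h(R)$. Given $z$, the variable $z'$ is normal with mean $\kappa z$ and some constant variance $\tau^2$, where $\kappa=\sum_{i\in Z}P_h(X_i)/v$. Hence

$$\mathbb E\,\frac{\phi_1(z-z')}{\phi_v(z)}=\int\phi_{1+\tau^2}\big((1-\kappa)z\big)\,dz=\frac1{1-\kappa}=\frac{v_h(R)}{v_h(R\setminus Z)}.$$

This is a weighted form of the overlap identity in [9]. By successive conditioning, the product of the row ratios, multiplied by $e^{f_j(R\setminus Z)-f_j(R)}$, has mean one. Therefore

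$$\mathbb E\Big[\mathbf 1_{\{R\text{ opaque}\}}\frac{p(R)}{\Phi_{v(R)}(R)}\Big]\le\mathbb E\,n^{|Z|/4}\le\Big(1+\frac{n^{1/4}}N\Big)^{|R|}\le e^{|K|}.$$

By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$p(R)\le n\,e^{2|K|}\,\Phi_{v(R)}(R)\quad\text{for all opaque }R\subseteq K. \tag{3}$$

*Step 2: weak entries can be absorbed into the noise.* Let $z\sim\mathcal N(0,v)$ and $\zeta\sim\mathcal N(0,P)$ be independent, and put $\nu=v+(1+\theta)P$. A two-dimensional Gaussian integral gives

$$\mathbb E\Big(\frac{\phi_v(z)}{\phi_\nu(z+\zeta)}\Big)^\theta=\Big(\frac\nu v\Big)^{\theta/2}\det\begin{pmatrix}1+\theta-\theta v/\nu&-\theta\sqrt{vP}/\nu\\-\theta\sqrt{vP}/\nu&1-\theta P/\nu\end{pmatrix}^{-1/2}=\Big(\frac\nu v\Big)^{\theta/2},$$

because the matrix is positive definite with determinant one.

For $R\subseteq K$ and $U\subseteq K^c$, apply this identity row by row, with

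$$\nu_h=v_h(R)+(1+\theta)\sum_{i\in U}P_h(X_i).$$

It shows that $\big(\Phi_{v(R)}(R)/\Phi_\nu(R\cup U)\big)^\theta\prod_{h\le j}(\nu_h/v_h(R))^{-\theta m_h/2}$ has mean one. There are $2^s$ pairs $(R,U)$. So with probability at least $1-(2/e)^s\ge1-1/n$, all of these variables are at most $e^s$.

Now use $\log(1+t)\le t$ and $(1+\theta)/2\le\theta$. Rounding $\nu$ up to the grid costs a factor of at most $(1+1/n)^{m/2}\le2$. Thus, for every pair, some $\nu\in\mathcal V^j$ satisfies

$$\Phi_{v(R)}(R)\le2\exp\Big(\frac s\theta+\theta\sum_{i\in U}\gamma_j(X_i;v(R))\Big)\,\Phi_\nu(R\cup U). \tag{4}$$

*Step 3: change of measure.* Fix $R\subseteq K$, a set $U\subseteq K^c$ of size $u$, a vector $\nu\in\mathcal V^j$, and a position in the list. Let $T$ be the set in that position.

As a reference measure, take the prior for $(X_i)_{i\notin R}$, Gaussian measure for the matrices $G^{(h)}$, and Lebesgue measure for the observations. The true density of these variables through step $j$ is $p(R)$. The function $\Phi_\nu(R\cup U)$ is another probability density for them, and it does not involve $(X_i)_{i\in U}$. Under it, those locations are uniform and independent of $T$. Consequently,

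$$\mathbb E\Big[\frac{\Phi_\nu(R\cup U)}{p(R)}\prod_{i\in U}\mathbf 1\{X_i\in T,\ |T\cap\mathcal B_i|\le\omega N\}\Big]\le\omega^u.$$

Sum the bracketed quantity over all choices. With probability at least $1-1/n$, the sum is at most $2^{|K|}n^{8k+1}\binom su\omega^u$.

Suppose that $H\ge u$ indices satisfy (2) for some listed $T$ and opaque $R$. By (3) and (4), each $u$-subset of them contributes at least $(2n)^{-1}\exp(-2|K|-s/\theta-\theta\delta u)$ to the sum. It follows that

$$\Big(\frac{H-u}s\Big)^u\le\binom Hu\Big/\binom su\le\omega^ue^{\Delta+\theta\delta u},$$

which is the claim. ∎

The remaining two lemmata concern Algorithm 1.

**Lemma 3.** *Fix a vector $q$ with at most $n^{3/4}$ nonzero entries and a set $\mathcal S$ of size at most $s$. Let $1\le b\le L^{3/4}$, $1\le p\le L$, and $M\ge Csp$ for a large absolute constant $C$. Let $y=Gq+w$ be as in Lemma 1, and put $v=1+\|q\|^2$, $\tau=8\sqrt{bv/M}$ and $T=\operatorname{Scr}_b(G,y)$. With probability at least $1-4e^{-sp}$,*

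$$\frac14\le\frac{\|y\|^2}{Mv}\le4,\qquad |T|\le ne^{-b},\qquad \sum_{\ell\in\mathcal S\setminus T,\ |q_\ell|>\tau}q_\ell^2\le\frac{80\,vsp}M. \tag{5}$$

*If $|q_\ell|\le\tau/16$, the probability that (5) holds and $\ell\in T$ is at most $e^{-b/2}$.*

*Proof:* The first bound is a chi-squared estimate. Gaussian conditioning gives

$$G^Ty/\|y\|=(\|y\|/v)\,q+\xi,\qquad \xi\sim\mathcal N(0,I-qq^T/v),$$

with $\xi$ independent of $y$.

Off the support of $q$, the $\xi_\ell$ are i.i.d. standard normal, and each passes the screen with probability at most $e^{-2b}$. Hence $|T|\le2ne^{-2b}+n^{3/4}\le ne^{-b}$, except with probability $\exp(-ne^{-2b}/3)\le e^{-sp}$.

Under the first bound, $\|y\|/v$ lies between $\frac12\sqrt{M/v}$ and $2\sqrt{M/v}$. If $|q_\ell|>\tau$ and $\ell\notin T$, then $|\xi_\ell|\ge\frac14\sqrt{M/v}\,|q_\ell|$. Since $\|\xi_{\mathcal S}\|^2\le5sp$ except with probability $e^{-sp}$, the third bound follows.

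Finally, if $|q_\ell|\le\tau/16$ and $\ell\in T$, then $|\xi_\ell|>\sqrt b$, which has probability at most $e^{-b/2}$. ∎

**Lemma 4.** *Suppose that Stage 3 starts with $\|g\odot x\|^2\le L^5$ and $\|g\|_\infty^2\le L^4/s$. With probability $1-o(1)$, the calls to Resolve use at most $2B$ steps, $O(s\sqrt{L/B})$ measurements and energy $o(n)$ in total, and the stage ends with*

$$\|\widetilde x-x_F\|^2\le s,\qquad \|g\odot x_{F^c}\|^2\le8.$$

*Proof:* *Layers.* The nonzero numbers $|d_\ell x_\ell|$ fall in a given interval $(2^{i-1},2^i]$ independently, each with probability at most $1/B$. At most $sB$ such intervals can be reached. With probability at least $1-sBe^{-s/(3B)}$, each interval holds at most $2s/B$ of the numbers. Summing a geometric series gives

$$\sum_{\ell:\ |d_\ell x_\ell|\le\tau}(d_\ell x_\ell)^2\le5s\tau^2/B\quad\text{for all }\tau>0. \tag{6}$$

*Calls.* A call observes $y'=H(g_*x_T)+w'$, with fresh $H$ and $w'$. Except with probability $2Be^{-\Omega(M')}$, Lemma 1 applies and $\|w'\|\le2\sqrt{iM'}$ for every $i\le B$. The call then stops by step $\max\{1,\lceil|T\cap\mathcal S|/t\rceil\}$. Since $2tL/M'\le b/8$, its output obeys

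$$\|z-x_T\|\le100e^{b/8}/g_*=100\sqrt s\,e^{-b/8}.$$

The sets $T$ are disjoint, so the calls use at most $B+s/t\le2B$ steps and $2BM'=O(s\sqrt{L/B})$ measurements. Because $b/(B+\log L)\to\infty$, after every call we have $\|\widetilde x-x_F\|^2\le s$, and the vector $\zeta=d\odot(x_F-\widetilde x)$ has norm at most one.

*Reuse of the stored matrix.* Each screening is applied to $Gq+w$, where $q=d\odot(x-\widetilde x)$ depends on $G$. To handle this, draw the Gaussian rows and noise for each call in advance. Given these draws, the output of a call depends on $T$ only through $T\cap\mathcal S$.

Hence, given also $d$, the vector $q$ ranges over a family of at most $B(B+1)^s$ vectors that is independent of $(G,w)$. Each has at most $s+B^2t\le n^{3/4}$ nonzero entries. Apply Lemma 3 with $p=2\log(B+1)$ and take a union bound. With probability $1-o(1)$, (5) holds at every screening. In particular $|T|\le ne^{-b}$, so the calls use energy $O(sL)\,g_*^2\,ne^{-b}=o(n)$.

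*Contraction.* Let $V=\|d\odot x_{F^c}\|^2$ before an iteration, and let $V'$ be its value afterwards. Since $q=d\odot x_{F^c}+\zeta$, we have $v\le2V+3$. Every $\ell\in\mathcal S\setminus(F\cup T)$ satisfies at least one of

$$|d_\ell x_\ell|\le2\tau,\qquad |\zeta_\ell|>|d_\ell x_\ell|/2,\qquad |q_\ell|\ge|d_\ell x_\ell|/2>\tau.$$

Bound the three contributions using (6), $\|\zeta\|\le1$ and (5), respectively. This gives

$$V'\le\frac{20s\tau^2}B+4+\frac{320\,vsp}{M_2}\le\frac{1600\,s\sqrt{L/B}}{M_2}(2V+3)+4\le\frac{L^{-5/B}}4V+5,$$

where we used $p\le b/B=\sqrt{L/B}$ and took $C_2$ large. Initially $V\le4^BL^5$, so after $B$ iterations $V\le1+20/3<8$. Since $d\ge g$ entrywise, the lemma follows. ∎

### B. Proof of Theorem 1

Stop the procedure from measuring if its energy would exceed $nL$. By Markov's inequality, this changes its output with probability at most $1/L$. Condition on its private randomness and use the random signal of Section V-A. It suffices to prove the error bounds for this random signal.

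We may take the bound $m$ equal to the value in the theorem, so that $s/L^2\le m\le n$. Both parts use the same construction, with parameters

$$\epsilon\le1/8,\qquad \theta=1/\epsilon,\qquad 2\log L\le b\le L/4,\qquad \delta\le\beta,\qquad \lambda\le L/4,$$

and an integer $u$, all chosen at the end.

*Locations that receive much energy.* For $0\le j<k$, let

$$E_j=\Big\{\ell:\ \sum_{h\le j+1}m_h(d^{(h)}_\ell)^2>Le^b\Big\}.$$

Let $E_k$ hold the locations of the $2s$ largest magnitudes in $\widehat x$. Each $E_j$ is determined by the first $j$ steps and has at most $ne^{-b}$ elements. It therefore occupies more than a fraction $e^{-b/2}$ of at most $2s/L$ blocks. For $1\le j\le k$, put $\mathcal A_j=\{i:X_i\notin E_{j-1}\}$. These sets decrease with $j$.

Let $Y$ be the number of $i$ with $X_i\in E_k$. If all amplitudes are at least $\mu$, then

$$\|\widehat x-x\|^2\ge(s-Y)\mu^2/4. \tag{7}$$

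Indeed, either every support entry outside $E_k$ has an estimate of magnitude at most $\mu/2$, or at least $s$ zero entries have estimates of magnitude above $\mu/2$. It remains to bound $Y$.

*Constructing opaque sets.* Form $K$ by including each index with probability $\epsilon$, independently of everything else. For the choices below, with probability $1-o(1)$ we have $|K|\le2\epsilon s$, and hence $\Delta\le8\epsilon s$.

Let $R_0=K$. For $j\ge1$, let $R_j$ minimize $f_j(R)-\lambda|R|$ over subsets of $Q_j=R_{j-1}\cap\mathcal A_j$. Comparing $R_j$ with its subsets shows that it is opaque at step $j$. The same comparison, with the inequality $t\le-\log(1-t)$, gives the first of the bounds

$$\max_{i\in R_j}\gamma_j(X_i;v(R_j))\le\lambda,\qquad \sum_{i\in R_j}\gamma_j(X_i;v(R_j))\le m. \tag{8}$$

The second is immediate from the definitions. Comparing $R_j$ with $Q_j$ gives

$$\lambda|Q_j\setminus R_j|\le f_j(Q_j)-f_j(R_j)\le f_{j-1}(R_{j-1})-f_j(R_j)+m_j\log v_j(\mathcal A_j).$$

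By the definition of $\mathcal A_j$, we have $\sum_jm_j(v_j(\mathcal A_j)-1)\le sL^{2k+3}e^b$. Summing over $j$ and using concavity of the logarithm yields

$$\lambda\sum_j|Q_j\setminus R_j|\le m\log\Big(1+\frac{sL^{2k+3}e^b}m\Big)\le\Gamma:=m(b+8k\log L). \tag{9}$$

*Few entries become strong.* Let $\nu^j\in\mathcal V^j$ be $(v_h(R_j))_{h\le j}$ rounded up, and write $\gamma_j(\ell)=\gamma_j(\ell;\nu^j)$. Then

$$\gamma_j(\ell)\le\gamma_j(\ell;v(R_j))\le2\gamma_j(\ell).$$

Define

$$\mathcal E=\{i:\ i\in\mathcal A_j\text{ and }\gamma_j(X_i)>\beta\text{ for some }1\le j\le k\}.$$

An index in $K\cap\mathcal A_j$ belongs either to $R_j$ or to $Q_h\setminus R_h$ for some $h\le j$. By (8) and (9),

$$|\mathcal E\cap K|\le\Gamma/\lambda+(km/\beta)\,\mathbf 1_{\{\beta<\lambda\}}. \tag{10}$$

Condition on everything except $K$. Then $\mathcal E$ is determined by $(\nu^1,\dots,\nu^k)$, so it is one of at most $n^{4k^2}$ fixed sets. A fixed set of size $r$ meets $K$ in fewer than $\epsilon r/2$ indices with probability at most $e^{-\epsilon r/8}$. By a union bound, with probability at least $1-1/n$,

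$$|\mathcal E|\le\big(2|\mathcal E\cap K|+40k^2L\big)/\epsilon. \tag{11}$$

*The remaining entries must be guessed.* Define the windows $W_j=\{\ell:\delta<\gamma_j(\ell)\le\beta\}$ for $1\le j\le k$, and let $W_{k+1}=\emptyset$. For $0\le j\le k$, the set $E_j\cup W_{j+1}$ belongs to a list of at most $n^{4k}$ sets determined by $a$ and the first $j$ steps. For $j<k$, the list is indexed by the possible values of $\nu^{j+1}$.

Take $i\notin K\cup\mathcal E$ with $X_i\in E_k$, and let $j$ be the least index with $X_i\in E_j\cup W_{j+1}$. If $j\ge1$, then $i\in\mathcal A_j$ and $X_i\notin W_j$. Since $i\notin\mathcal E$, this forces $\gamma_j(X_i)\le\delta$. Thus $\gamma_j(X_i;v(R_j))\le2\delta$, which also holds trivially when $j=0$.

Let $\omega_0,\dots,\omega_k$ be constants such that, with probability $1-o(1)$, each $W_{j+1}$ occupies at most a fraction $\omega_j-e^{-b/2}$ of every block. Apply Lemma 2 for each $j$, conditionally on $a$ and $K$, with $2\delta$ in place of $\delta$. With probability $1-o(1)$,

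$$Y\le2\epsilon s+|\mathcal E|+(k+1)\Big(u+\frac{2s}L\Big)+s\exp\Big(\frac{2\delta}\epsilon+\frac{8\epsilon s}u\Big)\sum_{j=0}^k\omega_j. \tag{12}$$

We now treat the two parts.

1) Take $a\equiv\mu$ and

$$\epsilon=\frac18,\quad b=\sqrt{kL},\quad \lambda=\frac L4,\quad \delta=\beta=\frac b{64},\quad u=\Big\lceil\frac s{16k}\Big\rceil.$$

The windows are empty, so we may take $\omega_j=e^{-b/2}$. The last term of (12) is then at most $(k+1)se^{16k-b/4}=o(s)$. Since $\Gamma\le2mb$, (10) and (11) give $|\mathcal E|=O(m\sqrt{k/L})+o(s)$, which is at most $s/4$ for small $c$. Hence

$$Y\le s/4+s/4+s/8+o(s)\le3s/4,$$

and (7) proves part 1.

2) Let $\varrho=\min\{(D/\mu)^{2/(k+1)},L\}>1$. Draw the amplitudes independently, with $\log(a(\ell)^2/\mu^2)$ uniform on $[0,(k+1)\log\varrho]$. They lie between $\mu$ and $\min\{D,L^{k+1}\}$. Take

$$\epsilon=\frac{2^{-14}}{k^3},\quad b=2\log L,\quad \delta=\frac\epsilon{64k},\quad \lambda=\beta=\varrho\delta,\quad u=\Big\lceil\frac s{64k^2}\Big\rceil.$$

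Condition on $K$, the signal and all the data. The amplitudes off the support are still independent, with their original law. For such a location, $\gamma_j(\ell)$ is $a(\ell)^2$ times a fixed number. Since $\beta/\delta=\varrho$, the location belongs to $W_j$ with probability at most $1/(k+1)$.

By Hoeffding's inequality and a union bound over blocks and steps, we may take $\omega_j=1/(k+1)+2/L$ for $j<k$, and $\omega_k=1/L$.

The exponential in (12) is at most $e^{1/(16k)}\le1+1/(8k)$. Also $\Gamma\le10mk\log L$, so (10) and (11) give

$$|\mathcal E|=O\big(mk^8(\log L)/\varrho\big)+O(k^5L)\le s/(32k)$$

for small $c$. Therefore

$$Y\le\frac{3s}{32k}+\frac{sk}{k+1}+\frac s{8k}+o(s/k)\le s-\frac s{4k},$$

and (7) proves part 2. ∎

### C. Proof of Theorem 2

In Stages 1 and 2 we apply Lemma 3 with $p=1$ at each step, conditionally on the past. All of these applications succeed with probability $1-o(1)$.

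*Stage 1.* Let $I_j$ be the set $I$ before step $j$, and put $V_j=g_0^{-2}+\|x_{I_j}\|^2$. By (5), we have $V_j/4\le\widehat V_j\le4V_j$, $\;|T_j|\le ne^{-b_0}$, and

$$\|x_{I_{j+1}}\|^2\le(64b_0+80)sV_j/M_1\le V_j/\rho.$$

Iterating, and taking $C_1$ large, gives

$$\|x_{I_{J+1}}\|^2\le sD^2\rho^{-J}+16JM_1/\rho\le C_1Jb_0s. \tag{13}$$

Call $\ell\in T_j\cap\mathcal S$ a *stray* if $x_\ell^2\le b_0V_j/(4M_1)$. By the last claim of Lemma 3, the expected number of strays on the success event is at most $Jse^{-b_0/2}\le s/L^5$. So with probability $1-o(1)$ there are at most $s/(2L)$ strays. This stage uses $O(sJb_0D^{2/J})$ measurements and energy at most $n/8$.

*Stage 2.* By (13), $v\le2$ at every step. The threshold $\tau$ of Lemma 3, divided by the gain, is therefore at most $\sqrt{3072}$. The entries discarded below their thresholds have total squared magnitude $O(s)$. By (5), those discarded above the threshold at step $i$ contribute $O(2^{-i}s)$. Thus the whole stage discards squared norm $O(s)$.

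The stage ends with $|I|\le ne^{-b_0}$. It uses $O(sJb_0^2)=O(sL^{3/8})$ measurements, which is $O(s\sqrt{L/B})$. Its energy is at most

$$\frac n{24}\Big(1+\sum_{i\ge1}2^ie^{-2^{i-1}}\Big)\le\frac n8.$$

*Stage 3.* We have $\|g\odot x\|^2\le4JL^4+C_1Jb_0\le L^5$. Also $\widehat V_j\ge2JM_1\ge s$, so $\|g\|_\infty^2\le L^4/s$ and Lemma 4 applies. The vector $g$ has at most $(J+1)ne^{-b_0}\le n4^{-B}L^{-11}$ nonzero entries. The stored measurements therefore use energy

$$M_2\|d\|^2\le M_2\,nL^{-7}/s=o(n).$$

Lemma 4 gives $\|\widetilde x-x_F\|^2\le s$ and $\|x_{I\setminus F}\|^2\le8s$. An element of $T_j\cap\mathcal S$ that is not a stray satisfies

$$(g_\ell x_\ell)^2\ge L^4b_0/(16M_1)\ge L^2/s,$$

so at most $8s/L^2$ such elements lie outside $F$. Counting the strays as well, $x_{T'}$ has at most $s/L$ nonzero entries.

*Stage 4.* This step uses energy $|T'|=o(n)$. The least-squares residual is at most $\|w\|$, and $\|w\|\le2\sqrt s$ with probability $1-o(1)$. Lemma 1 then gives $\|x'-x_{T'}\|^2=O(s)$.

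Every location outside $F\cup T'$ either lies in $I\setminus F$ or was discarded in Stage 2. Hence $\|\widehat x-x\|^2=O(s)$. Adding the steps, measurements and energy of the four stages completes the proof. ∎

### D. Proof of Corollary 1

The lower bounds follow from Theorem 1, with $\mu^2=17C_0$ in its first part and $\mu^2=17C_0k$ in its second. The upper bounds are obtained as follows.

1) Use Theorem 2 with $J=B=\lfloor k/4\rfloor$. Since $k\ge\log L$, we have $b_0=O(k)$ and $L^{5/B}=O(1)$, and fewer than $k$ steps are used. Also $D^{2/J}\le L^{1/8}$, so $Jb_0D^{2/J}=O(L^{3/8})=O(\sqrt{L/k})$.

2) For $\alpha<1$, use $B=\lfloor\sqrt k\rfloor$ and $J=k-3B$. At most $k$ steps are used, $D^{2/J}=L^{\alpha+o(1)}$, and $J$, $b_0$ and $L^{5/B}$ are all $L^{o(1)}$. For $\alpha\ge1$, use the next construction, which works for every $D$.

3) Take $M=\lceil sL\rceil$ measurements with gain $(2M)^{-1/2}$ everywhere, which uses energy $n/2$. By Lemma 1, the $s$-sparse least-squares estimate $x^0$ satisfies $\|x-x^0\|^2=O(sL)$ with probability $1-o(1)$. Subtract $A^{(j)}x^0$ from all later observations. Then apply Algorithm 1 to the $2s$-sparse vector $x-x^0$, with $D^2=O(L)$ and $J=B=\lfloor k/4\rfloor$. The proof of Theorem 2 is unchanged for sparsity up to $2\sqrt n$, and the total is $O(sL)$ measurements in at most $k$ steps. ∎
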